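# Tight Broadcast Bounds for Stochastic Event-Triggered Minimization of Nonnegative Convex Losses in Single-Hop Networks

Claude

*Autonomous unpublished manuscript*

***Abstract*—This article asks how much communication a stochastic event trigger can save in distributed convex optimization. Each of $N$ nodes holds a nonnegative convex loss on $\mathbb R^d$. The total loss has a positive minimum, attained in a known convex body on which it varies by a factor $\Lambda$. Broadcasts are instantaneous and local computation is unrestricted. On a complete graph, we give a stochastic event-triggered algorithm that reaches relative error $\epsilon$ with probability $9/10$ after $O(d/\epsilon^2+d\ln\Lambda)$ broadcasts of $O(d)$ real numbers each. The bound involves no Lipschitz constant, no condition number, and no $N$. For small $\epsilon$ and large $N$, every algorithm needs $\Omega(\min\{N,d/\epsilon^2\})$ broadcasts in the worst case, even with $\Lambda\le5$ and messages of unlimited size. Neither randomness nor event triggering suffices alone: deterministic triggers and randomized polling both need $\Omega(N)$ broadcasts at constant accuracy. On any connected graph, for fixed $d$, $\epsilon\le1/2$, and a fixed bound of at least 5 on $\Lambda$, the optimal count has the order of the domination number.**

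***Index Terms*—Communication complexity, distributed optimization, event-triggered control, randomized algorithms.**

## I. Introduction

In distributed optimization, networked nodes minimize a sum of private functions, and communication is often the scarcest resource. Event-triggered algorithms save it by letting each node decide from its own data when to broadcast. Kia et al. [1] introduced such triggers into a proportional-integral flow, and Chen and Ren [2] introduced them into the zero-gradient-sum flow of Lu and Tang [3]. A survey is given in [4].

Han et al. [5] randomized the triggering decision in remote estimation. Tsang et al. [6] brought this idea to distributed convex optimization: a node broadcasts with a probability that increases with its urgency. They bounded the residual error and the interevent times, and tuned the random threshold to balance the two. Their evidence that stochastic triggers outperform deterministic ones is numerical. Two questions remain. Can a stochastic trigger beat *every* deterministic trigger, and what is the best tradeoff between accuracy and communication over *all* designs?

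Complexity results for related models give partial guidance. Woodworth and Srebro [7] showed that randomization saves a factor of about $\sqrt N$ in oracle calls for ill-conditioned smooth sums. Vempala et al. [8] and Ghadiri et al. [9] bounded the number of bits needed for regression and Lipschitz sums in the blackboard model. These bounds grow at least linearly in $N$.

Sample sizes nearly independent of $N$ are known for special losses. Cohen and Peng [10] approximate $\ell_1$ regression with $O(d\epsilon^{-2}\log d)$ rows. Jambulapati et al. [11] obtain $d\epsilon^{-2}$ times logarithmic factors for generalized linear models under symmetry and growth conditions. Some such conditions are necessary: Munteanu et al. [12] proved that a coreset for logistic regression may need nearly all the data, even in the plane. Regularization is one way around this obstacle [13]. For linear programs, Clarkson [14] gave a different one, which is to sample constraints violated by the current iterate.

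We show that stochastic triggering makes such an adaptive approach work for arbitrary nonnegative convex losses, at the optimal rate. The main contributions are as follows.

1) We construct a stochastic event-triggered (SET) algorithm that reaches relative error $\epsilon$ with probability $9/10$ using $O(d/\epsilon^2+d\ln\Lambda)$ broadcasts on a complete graph. Here $\Lambda$ is the ratio of the largest to the smallest total loss on a known search region. The leading term has no logarithmic factor.
2) We prove a lower bound $\Omega(\min\{N,d/\epsilon^2\})$ for small $\epsilon$ and large $N$. It allows arbitrary triggers, arbitrary messages, and information carried by timing or silence.
3) We prove that deterministic triggers and randomized polling need $\Omega(N)$ broadcasts. For $d\ge2$ and $\Lambda\le N^3$, so does one-shot importance sampling. In the worst case, the advantage of stochastic over deterministic triggering is therefore unbounded.
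4) We show that, for fixed dimension, accuracy, and range, the optimal count on a connected graph has the order of its domination number.

Several tools are borrowed. The algorithm softens the center-of-gravity method [15] by continuous exponential weights [16], and it uses a second-order correction in the spirit of [17]. Racing exponential clocks were used to compute sums in [18]. The general lower bound uses Assouad's method [19]. The triggering rates, and the combination of forgetting and reflection that removes the logarithm, are new to our knowledge.

Section II collects preliminaries, and Section III formulates the problem. Section IV presents the algorithm, which is analyzed in Section V. Section VI gives the lower bounds. Section VII treats a classification example, and Section VIII concludes.

## II. Notations and Preliminaries

### A. Convex Analysis

We write $[a]_+=\max\{a,0\}$. A *tangent* of a convex function $f$ at $x$ is an affine function $a\le f$ with $a(x)=f(x)$. A convex body is a compact convex set with nonempty interior.

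### B. Log-Concave Densities

The mean of a density $p$ is $\bar p$, and $\mathbb E_p$ denotes integration against $p$. Relative entropy is denoted by $D(\rho\|p)$. If $p'\propto pe^{-\ell}$, then

$$D(\rho\|p')-D(\rho\|p)=\mathbb E_\rho\ell+\ln\mathbb E_pe^{-\ell}.\tag{1}$$

Affine images of log-concave random vectors are log-concave, with point masses allowed. Throughout, $b=2^{11}$.

*Lemma 1:* If $Z$ is a real log-concave random variable with $\mathbb E|Z|=1$, then $\mathbb E[Z^2e^{|Z|/b}]\le b$.

*Proof:* Borell's lemma [20] states that $\Pr(|Z|\le s)=\pi>1/2$ implies $\Pr(|Z|>ts)\le\pi((1-\pi)/\pi)^{(t+1)/2}$ for $t\ge1$. For $s=4$, Markov's inequality gives $\pi\ge3/4$. Hence $\Pr(|Z|>v)\le2e^{-v/8}$ for all $v\ge0$, and

$$\mathbb E[Z^2e^{|Z|/16}]\le2\int_0^\infty(2v+v^2/16)e^{-v/16}\,dv=2^{11}.\qquad∎$$

*Lemma 2:* Let $p\propto e^{-h}$ and $p'\propto e^{-\theta h}$ on a convex body $K\subset\mathbb R^d$, where $h$ is continuous and convex and $0<\theta\le1$. Then $D(\rho\|p')\le D(\rho\|p)-d\ln\theta$ for every bounded density $\rho$ on $K$.

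*Proof:* Add a constant so that $\min h=h(y_0)=0$. Convexity gives $\theta h(y)\ge h(y_0+\theta(y-y_0))$, so $\int_Ke^{-\theta h}\le\theta^{-d}\int_Ke^{-h}$. Also $\mathbb E_\rho[\theta h]\le\mathbb E_\rho h$. Substitute both inequalities in $D(\rho\|p')=\int\rho\ln\rho+\mathbb E_\rho[\theta h]+\ln\int_Ke^{-\theta h}$. ∎

### C. Graph Theory

A vertex set is *dominating* if every other vertex has a neighbor in it. The domination number $\gamma(\mathcal G)$ is the least size of such a set. Every connected graph has a connected dominating set of size at most $3\gamma(\mathcal G)-2$ [21].

## III. Problem Formulation

Consider $N$ nodes on a connected undirected graph $\mathcal G$. Node $i$ knows only its own function $f_i$, and the goal is to minimize

$$F(x)=\sum_{i=1}^Nf_i(x),\qquad x\in\mathbb R^d.$$

*Assumption 1:* Each $f_i:\mathbb R^d\to[0,\infty)$ is convex. The nodes know a convex body $K$ containing a global minimizer $x^\star$ of $F$, and $F^\star=F(x^\star)>0$.

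We call $\Lambda=\max_KF/F^\star$ the *range* of the instance. The nodes need not know it.

As in [6], time is continuous, and a broadcast reaches all neighbors instantly and without error. The nodes have a common clock. We count broadcasts and do not charge for computation.

For the lower bounds, we allow the following general class of algorithms. A seed $\omega$, independent of the instance, contains all private and shared randomness. The *transcript* lists the times, senders, and contents of past broadcasts.

Each node plans the time and content of its next broadcast, to be made if it hears nothing new first. The plan is an arbitrary function of $f_i$, $\omega$, and the part of the transcript that the node has sent or heard. The node with the earliest planned time broadcasts, with ties broken by index, and the plans are then updated. The run ends when all planned times are infinite. Each node then outputs a point computed from its information.

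*Definition 1:* An algorithm solves an instance to accuracy $\epsilon$ if, with probability at least $9/10$, every output $\hat x$ satisfies $F(\hat x)\le(1+\epsilon)F^\star$. Its *cost* on a class of instances is the supremum of its expected number of broadcasts over that class.

*Definition 2:* An algorithm is

1) *deterministic* if it does not use $\omega$;
2) *polled* if the next sender, or termination, is determined by $\omega$ and the transcript;
3) *open-loop* if whether node $i$ ever broadcasts is determined by $\omega$ and $f_i$.

The first class contains all deterministic event triggers, static or dynamic. The second contains periodic and randomly sampled schedules. The third contains one-shot importance sampling based on local data.

## IV. SET Algorithm

The inputs are $K$ and a budget $n$. There are two phases of $n$ events each, indexed within each phase by $k=0,\dots,n-1$. Every event is heard by all nodes, so they can keep identical copies of a log-concave density on $K$. We use the parameters

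$$\lambda=\frac1{4b},\qquad\theta=e^{-\lambda/(16d)},\qquad\eta=2^{14}\sqrt{d/n},\qquad\zeta=3b\eta.$$

### A. Local Computation

Before each event, node $i$ computes a tangent $a_i$ of $f_i$ and a rate $r_i\ge0$. Ties among tangents are broken by a fixed rule. One node then broadcasts $(a_i,r_i)$, after a waiting time $\tau_k$ specified in Section IV-B.

*Localization phase:* Let $\mathcal A_i$ be the compact set of tangents of $f_i$ at points of $2K-K=\{2y-y':y,y'\in K\}$. For a density $q$ on $K$, define

$$u_i(q)=\max_{a\in\mathcal A_i}\big(\mathbb E_q|a|+2a(\bar q)\big),\qquad U(q)=\sum_iu_i(q).\tag{2}$$

Taking a tangent at $\bar q$ shows that

$$u_i(q)\ge3f_i(\bar q),\qquad U(q)\ge3F^\star.\tag{3}$$

Set $h_0=0$, and let $q_k\propto e^{-h_k}$ on $K$. Node $i$ uses $r_i=u_i(q_k)$ and lets $a_i$ attain the maximum in (2). When a tangent $a$ is broadcast, all nodes set

$$\ell_k=\frac{\lambda[a]_+}{\mathbb E_{q_k}|a|},\qquad h_{k+1}=\theta(h_k+\ell_k).\tag{4}$$

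The last sender of this phase draws $J\in\{0,\dots,n-1\}$ with probability proportional to $\tau_J$ and appends it to its message. All nodes set $q=q_J$.

*Refinement phase:* Set $p_0=q$. Before event $k$, the common state is

$$x_k=2\bar p_k-\bar q.\tag{5}$$

Node $i$ takes a tangent $a_i$ at $x_k$ and uses the rate

$$r_i=f_i(x_k)+\mathbb E_{p_k}|a_i|.\tag{6}$$

When $(a,r)$ is broadcast, all nodes set

$$\ell_k=\frac{\eta\,(a+\zeta|a|)}r,\qquad p_{k+1}\propto p_ke^{-\ell_k}.\tag{7}$$

The output is the time average $\hat x=\sum_k\tau_kx_k/\sum_k\tau_k$ over this phase.

All the functions $\ell_k$ are convex, so all the densities are log-concave.

### B. Event-Triggered Communication

At the start and after each event, the nodes wait for a prescribed dwell time $\Delta\ge0$. Each then starts a timer $\tau$ from zero and draws a private $\xi_i$, uniform on $(0,1)$. Node $i$ broadcasts as soon as

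$$\xi_i\ge\exp(-r_i\tau).\tag{8}$$

The first broadcast ends the race. This law has the exponential form used in [6], but the urgency is different and $\xi_i$ is held fixed between events.

Let $\mathcal F_k$ be the history before event $k$, and let $R_k=\sum_ir_i$. Given $\mathcal F_k$, the waiting time $\tau_k$ is exponential with mean $1/R_k$. The sender is $i$ with probability $r_i/R_k$, independently of $\tau_k$. Thus the race performs importance sampling, and its duration supplies the normalization, although no node knows $R_k$.

Plain exponential weights would lose a factor $\ln(\Lambda/\epsilon)$, as in Proposition 2 below. Two devices remove it. The forgetting factor $\theta$ keeps the penalty accumulated at $x^\star$ of order $d$, however long localization lasts. The reflection (5) then lets us compare $p_k$ with a copy of $q$ shrunk toward $x^\star$ by at most a factor two, instead of a factor $1/\epsilon$.

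On a complete graph, each event costs one broadcast. On another graph, the nodes of a fixed connected dominating set relay each message once.

## V. Main Results

### A. Preliminary Analysis

The first lemma says that events cannot occur quickly if each of them consumes a nonnegative potential.

*Lemma 3:* Consider $n$ consecutive races, with a fixed initial state and fixed rules by which the preceding senders determine the rates. Let $\Phi_k\ge0$ be a finite function of the first $k$ senders. Suppose that, for constants $\alpha,\beta>0$,

$$\mathbb E[\Phi_{k+1}-\Phi_k\mid\mathcal F_k]\le-\alpha+\beta/R_k.$$

Then, for every $T>0$,

$$\Pr\Big(\sum_{k<n}\tau_k\le T\Big)\le\frac{\Phi_0+\beta T}{\alpha n}.$$

*Proof:* See Appendix A. ∎

*Lemma 4:* Let $C_1=2^{22}$, and suppose that Assumption 1 holds and $n\ge1280\,d\ln\Lambda/\lambda$. With probability at least $19/20$,

$$U(q)\le C_1F^\star,\qquad h_J(x^\star)\le C_1d.\tag{9}$$

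*Proof:* See Appendix B. ∎

### B. Guarantee of Minimum Interevent Interval

*Proposition 1:* Under Assumption 1, the SET algorithm has exactly $2n$ events almost surely, so Zeno behavior does not occur. Consecutive events are at least $\Delta$ apart, and the expected duration is at most $2n(\Delta+1/F^\star)$.

*Proof:* By (3) and (6), $R_k\ge F^\star$ in both phases. The claims follow from (8). ∎

The dwell time does not affect the accuracy.

### C. Optimality

*Theorem 1:* There is a universal constant $C$ with the following property. Suppose that Assumption 1 holds and $n\ge Cd(1+\ln\Lambda)$. With probability at least $9/10$, the common output of the SET algorithm satisfies

$$F(\hat x)\le\Big(1+C\sqrt{d/n}\Big)F^\star.$$

Hence, on a complete graph, accuracy $\epsilon\in(0,1]$ is reached with

$$O\big(d/\epsilon^2+d\ln\Lambda\big)$$

broadcasts of at most $d+3$ numbers each.

*Proof:* See Appendix C. ∎

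*Remark 1:* In the setting of [6], $f_i$ is $\mu_i$-strongly convex with an $\mathcal L_i$-Lipschitz gradient. Let each node subtract its own minimum. Then $F^\star$ becomes $V_0=\sum_i(f_i(x^\star)-\min f_i)$, the quantity that normalizes the error in [6, Lemma 3]. If $V_0>0$ and $K$ is a ball of radius $R$ containing $x^\star$, then $\Lambda\le1+2R^2\sum_i\mathcal L_i/V_0$. The conclusion of Theorem 1 implies

$$\|\hat x-x^\star\|^2\le2C\sqrt{d/n}\;V_0\Big/\sum_i\mu_i.$$

Computing (2) may be hard. At the price of a logarithm, each node can instead use its current loss as its rate, which takes one function evaluation.

*Proposition 2:* Suppose that Assumption 1 holds, and fix any $\eta\in(0,1]$. Run $n$ races with $p_0$ uniform on $K$, $x_k=\bar p_k$, and $r_i=f_i(x_k)$. Let the sender broadcast a tangent $a$ at $x_k$, and set $p_{k+1}\propto p_k\exp(-\eta[a]_+/\mathbb E_{p_k}[a]_+)$. For an independent uniform index $J\in\{0,\dots,n-1\}$,

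$$\mathbb E\Big[1-\frac{F^\star}{F(x_J)}\Big]\le(2b+1)\eta+\frac{d\ln(\Lambda/\eta)}{\eta n}.$$

*Proof:* See Appendix D. ∎

By Markov's inequality, this simpler rule reaches accuracy $\epsilon\le1/2$ with $O(d\epsilon^{-2}\ln(\Lambda/\epsilon))$ events.

## VI. Limits on the Design of the Stochastic Process

We now optimize over all designs. Let $\mathcal P(\Lambda_0)$ be the class of instances satisfying Assumption 1 with $K=[-2,2]^d$ and $\Lambda\le\Lambda_0$. The next two theorems hold on every graph and allow messages of any size.

*Theorem 2:* Let $N\ge321$ and $0<\epsilon\le1/160$. Every algorithm that solves all instances of $\mathcal P(5)$ to accuracy $\epsilon$ has cost at least $c\min\{N,d/\epsilon^2\}$, where $c>0$ is universal.

*Proof:* See Appendix E. ∎

*Theorem 3:* Let $N\ge6$.

1) A deterministic algorithm that solves $\mathcal P(5)$ to accuracy $1/2$ has cost at least $(N-1)/6$.
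2) A polled algorithm that solves $\mathcal P(5)$ to accuracy $1/2$ has cost at least $4(N-1)/5$.
3) If $d\ge2$, an open-loop algorithm that solves $\mathcal P(N^3)$ to accuracy $1/4$ has cost at least $2(N-2)/5$.

With $\epsilon$ halved, these bounds and Theorem 2 also hold when the $f_i$ are required to be twice differentiable and strongly convex with Lipschitz gradients, provided that their condition numbers are unrestricted.

*Proof:* See Appendix F. ∎

On a complete graph, $N$ broadcasts always suffice if each node may send its whole function. This gives the exact order of the tradeoff.

*Corollary 1:* Let $\mathcal G$ be complete, $N\ge321$, $\epsilon\le1/160$, and $5\le\Lambda_0\le e^{1/\epsilon^2}$. The least cost of solving $\mathcal P(\Lambda_0)$ to accuracy $\epsilon$ is

$$\Theta\big(\min\{N,d/\epsilon^2\}\big).$$

Among deterministic algorithms, and among polled algorithms, it is $\Theta(N)$. All implied constants are universal.

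On the class in Theorem 3, part 3, the SET algorithm needs only $O(d\ln N)$ broadcasts on a complete graph. Table I summarizes the comparison.

**TABLE I. Cost on a complete graph for fixed $d\ge2$ and fixed $\epsilon\le1/4$**

| Algorithms | $\mathcal P(5)$ | $\mathcal P(N^3)$ |
|---|---|---|
| Deterministic event-triggered | $\Theta(N)$ | $\Theta(N)$ |
| Randomized polled | $\Theta(N)$ | $\Theta(N)$ |
| Randomized open-loop | not studied | $\Theta(N)$ |
| Stochastic event-triggered | $O(1)$ | $O(\ln N)$ |

*Theorem 4:* On a connected graph with $N\ge2$, the SET algorithm with a smallest connected dominating set of relays uses at most $6n\gamma(\mathcal G)$ broadcasts. Every algorithm that solves $\mathcal P(5)$ to accuracy $1/2$ has cost at least $2\gamma(\mathcal G)/5$.

*Proof:* See Appendix G. ∎

Thus, for fixed $d$, $\epsilon\le1/2$, and $\Lambda_0\ge5$, stochastic triggering saves a factor $\Omega(N/\gamma(\mathcal G))$ over every deterministic design. On graphs of bounded degree, no algorithm has cost $o(N)$.

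## VII. Example: Distributed Classification

Consider the support vector machine of [6], with the bias absorbed into the features:

$$f_i(x)=\sum_{(z,y)\in\mathcal Z_i}\ln\big(1+e^{1-y\varphi(z)^Tx}\big)+\frac{|\mathcal Z_i|}N\|x\|^2.$$

Here $y\in\{-1,1\}$ and $\|\varphi(z)\|\le H$ with $H\ge1$. Let $S\ge1$ be the total number of data points.

Since $F(0)\le2S$, the ball $K$ of radius $\sqrt{2N}$ about the origin contains $x^\star$. On this ball, $F\le S(4+H\sqrt{2N})$. Treating the cases $\|x\|\le1/(2H)$ and $\|x\|>1/(2H)$ separately gives $F^\star\ge S/(4H^2N)$.

Theorem 1 therefore yields a classifier whose objective is within a factor $1+\epsilon$ of optimal after $O(d/\epsilon^2+d\ln(2NH))$ broadcasts on a complete graph. This holds with probability $9/10$ for every data set and every way of dividing it among the nodes. For large $N$, almost all nodes never transmit.

## VIII. Conclusion

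We determined the order of the number of single-hop broadcasts needed to minimize a sum of nonnegative convex losses to relative error $\epsilon$, for small $\epsilon$, large $N$, and a range bound between $5$ and $e^{1/\epsilon^2}$. Stochastic event triggering attains $d/\epsilon^2$ once $N$ exceeds this number, whereas deterministic triggering and randomized polling remain linear in $N$.

The results concern orders of growth. The constants in the upper bounds are very large, and we report no simulations. We have not shown that the term $d\ln\Lambda$ is necessary, or that the bound of Theorem 1 can be attained with polynomial-time local computation. Communication delays and the joint dependence on $d$, $\epsilon$, and a multihop topology also remain open.

## Appendix A: Proof of Lemma 3

Let $I_k$ be the indicator of $\tau_0+\dots+\tau_k\le T$, and put $M=\sum_{k<n}I_k$ and $T_k=[T-\sum_{j<k}\tau_j]_+$. Given $\mathcal F_k$, the sender is independent of $\tau_k$. Also, for an exponential waiting time,

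$$\frac{\Pr(\tau_k\le T_k\mid\mathcal F_k)}{R_k}=\mathbb E[\min\{\tau_k,T_k\}\mid\mathcal F_k].$$

Consequently,

$$\mathbb E[I_k(\Phi_{k+1}-\Phi_k)]\le-\alpha\,\mathbb EI_k+\beta\,\mathbb E\min\{\tau_k,T_k\}.$$

Each $\Phi_k$ takes finitely many values, so these expectations exist. Summing over $k$ and using $\sum_k\min\{\tau_k,T_k\}\le T$ gives

$$-\Phi_0\le\mathbb E\Phi_M-\Phi_0\le-\alpha\,\mathbb EM+\beta T.$$

The claim follows from $\Pr(M=n)\le\mathbb EM/n$. ∎

## Appendix B: Proof of Lemma 4

Write $U_k=U(q_k)$, which is the total rate of race $k$.

*Step 1: Effect of one event.* Suppose that node $i$ broadcasts $a$, and let $\sigma=\mathbb E_{q_k}|a|$. Its rate $r_i=\sigma+2a(\bar q_k)$ is positive, and $|a(\bar q_k)|\le\sigma$. Hence

$$r_i\le3\sigma,\qquad\mathbb E_{q_k}[a]_+=\frac{\sigma+a(\bar q_k)}2\ge\frac\sigma4.$$

Using $e^{-v}\le1-v+v^2/2$ for $v\ge0$, and Lemma 1 for $a/\sigma$, we obtain

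$$\ln\mathbb E_{q_k}e^{-\ell_k}\le-\frac\lambda4+\frac{b\lambda^2}2=-\frac\lambda8.\tag{10}$$

Since $[a]_+\le f_i$, we also have $\ell_k\le3\lambda f_i/r_i$. Averaging over the sender gives

$$\mathbb E[\ell_k(y)\mid\mathcal F_k]\le3\lambda F(y)/U_k,\qquad y\in K.\tag{11}$$

*Step 2: Duration of the phase.* Let $\rho$ be uniform on $x^\star+\Lambda^{-1}(K-x^\star)$. By convexity, $F\le2F^\star$ on this set. Put $\Phi_k=D(\rho\|q_k)$, so that $\Phi_0=d\ln\Lambda$.

By Lemma 2, forgetting increases $\Phi_k$ by at most $-d\ln\theta=\lambda/16$. Together with (1), (10), and (11), this yields

$$\mathbb E[\Phi_{k+1}-\Phi_k\mid\mathcal F_k]\le-\frac\lambda{16}+\frac{6\lambda F^\star}{U_k}.$$

Set $\delta=1/80$, $T=\delta n/(96F^\star)$, and $\mathcal T=\sum_k\tau_k$. Lemma 3 and the assumption on $n$ give

$$\Pr(\mathcal T\le T)\le\frac{16d\ln\Lambda}{\lambda n}+\delta\le2\delta.$$

*Step 3: The selected density.* By (3) and (11), $\mathbb E\ell_k(x^\star)\le\lambda$. Therefore (4) implies

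$$\mathbb Eh_k(x^\star)\le\frac{\lambda\theta}{1-\theta}\le16d.$$

Since $\mathbb E[\tau_k\mid\mathcal F_k]=1/U_k\le1/(3F^\star)$,

$$\mathbb E\sum_k\tau_kU_k=n,\qquad\mathbb E\sum_k\tau_kh_k(x^\star)\le\frac{16dn}{3F^\star}.$$

The index $J$ equals $k$ with conditional probability $\tau_k/\mathcal T$, and $h_k\ge0$. Hence

$$\mathbb E[U_J\mathbf 1_{\mathcal T>T}]\le\frac{96F^\star}\delta,\qquad\mathbb E[h_J(x^\star)\mathbf 1_{\mathcal T>T}]\le\frac{512d}\delta.$$

Because $C_1\ge512/\delta^2$, Markov's inequality shows that each inequality in (9) fails together with $\mathcal T>T$ with probability at most $\delta$. The total failure probability is at most $4\delta=1/20$. ∎

## Appendix C: Proof of Theorem 1

Take $C$ large enough that Lemma 4 applies and $\eta\le1/(12b)$. Then $\eta\le\zeta\le1/4$ and $2\eta\le1/b$. Condition on an outcome of the localization phase satisfying (9), and write $U=U(q)$ and $h=h_J$.

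*Step 1: The comparison density.* Define $s\in[0,1/2]$ by

$$(1-s)(1-2\zeta)=\tfrac12.\tag{12}$$

Let $Y\sim q$, and let $\rho$ be the density of $Y'=(1-s)Y+sx^\star$. Put $\Phi_k=D(\rho\|p_k)$. A change of variables, convexity of $h\ge0$, and (9) give

$$\Phi_0=-d\ln(1-s)+\mathbb E[h(Y')-h(Y)]\le d\ln2+\tfrac12h(x^\star)\le C_1d.\tag{13}$$

*Step 2: Effect of one event.* Fix $k$, and abbreviate $p=p_k$, $x=x_k$, and $R=R_k$. Suppose that node $i$ broadcasts, and let $\sigma=\mathbb E_p|a_i|$.

If $\sigma=0$, then $a_i\equiv0$ and $r_i=0$, so the node would not have broadcast. Thus $\sigma>0$. Put

$$t=\frac\sigma{r_i}=1-\frac{f_i(x)}{r_i}\in(0,1].$$

By (7), $|\ell_k|\le2\eta t|a_i|/\sigma$ and $\mathbb E_p\ell_k=\eta a_i(\bar p)/r_i+3b\eta^2t$. Apply $e^{-v}\le1-v+\frac12v^2e^{|v|}$ and Lemma 1 to obtain

$$\ln\mathbb E_pe^{-\ell_k}\le-\frac{\eta a_i(\bar p)}{r_i}-3b\eta^2t+2b\eta^2t^2\le-\frac{\eta a_i(\bar p)}{r_i}-\eta^2t.$$

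Hence, by (1),

$$\Phi_{k+1}-\Phi_k\le-\eta^2+\frac\eta{r_i}\Big(a_i(\bar\rho)-a_i(\bar p)+\zeta\,\mathbb E_\rho|a_i|+\eta f_i(x)\Big).$$

Let $A=\sum_ia_i$, which is a tangent of $F$ at $x$. Nodes with zero rate have $a_i\equiv0$ and $f_i(x)=0$. Averaging over the sender therefore gives

$$\mathbb E[\Phi_{k+1}-\Phi_k\mid\mathcal F_k]\le-\eta^2+\frac\eta R\,\Gamma,\tag{14}$$

where

$$\Gamma=A(\bar\rho)-A(\bar p)+\zeta\sum_i\mathbb E_\rho|a_i|+\eta F(x).$$

*Step 3: Cancellation.* By (5) and the definition of $\rho$,

$$A(\bar p)=\tfrac12F(x)+\tfrac12A(\bar q),\qquad A(\bar\rho)=(1-s)A(\bar q)+sA(x^\star).$$

Since $x\in2K-K$, we have $a_i\in\mathcal A_i$, and (2) gives $\mathbb E_q|a_i|\le u_i(q)-2a_i(\bar q)$. Moreover,

$$|a_i(x^\star)|=2[a_i(x^\star)]_+-a_i(x^\star)\le2f_i(x^\star)-a_i(x^\star).$$

Convexity of $|a_i|$ now yields

$$\sum_i\mathbb E_\rho|a_i|\le(1-s)\big(U-2A(\bar q)\big)+s\big(2F^\star-A(x^\star)\big).$$

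Substitute these relations in $\Gamma$. The coefficient of $A(\bar q)$ is $(1-s)(1-2\zeta)-\frac12$, which vanishes by (12). What remains is

$$\Gamma\le s(1-\zeta)A(x^\star)-\big(\tfrac12-\eta\big)F(x)+\zeta(1-s)U+2\zeta sF^\star.$$

Let $g_k=F(x_k)-F^\star\ge0$. Using $A(x^\star)\le F^\star$, $0\le s\le1/2$, $\eta\le\zeta\le1/4$, (3), and (9), we find

$$\Gamma\le-\big(\tfrac12-\eta\big)g_k+\zeta(U+2F^\star)\le-\tfrac14g_k+2\zeta U\le-\tfrac14g_k+6bC_1\eta F^\star.$$

With $\beta=6bC_1\eta^2F^\star$, inequality (14) becomes

$$\mathbb E[\Phi_{k+1}-\Phi_k\mid\mathcal F_k]\le-\eta^2+\frac\beta{R_k}-\frac{\eta g_k}{4R_k}.\tag{15}$$

*Step 4: The time average.* The choice of $\eta$ gives $\eta^2n=64C_1d$, so $\Phi_0\le\eta^2n/64$ by (13). Let $T=n/(384bC_1F^\star)$. Dropping the last term of (15) and applying Lemma 3, we obtain

$$\Pr\Big(\sum_k\tau_k\le T\Big)\le\frac1{64}+\frac1{64}.$$

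Next, sum (15) over $k$, using $\Phi_n\ge0$, $R_k\ge F^\star$, and $\mathbb E[\tau_k\mid\mathcal F_k]=1/R_k$. This gives

$$\frac\eta4\,\mathbb E\sum_k\tau_kg_k\le\Phi_0+6bC_1\eta^2n\le7bC_1\eta^2n.$$

By Markov's inequality, $\sum_k\tau_kg_k\le64\cdot28\,bC_1\eta n$ except with probability $1/64$. Outside an event of probability $3/64$, convexity of $F$ therefore gives

$$F(\hat x)-F^\star\le\frac{\sum_k\tau_kg_k}{\sum_k\tau_k}\le64\cdot28\cdot384\,b^2C_1^2\,\eta F^\star.$$

The right side is a universal multiple of $\sqrt{d/n}\,F^\star$. Including the localization phase, the failure probability is at most $1/20+3/64<1/10$. ∎

## Appendix D: Proof of Proposition 2

Let $\rho$ be uniform on $x^\star+(\eta/\Lambda)(K-x^\star)$, where $F\le(1+\eta)F^\star$. Put $\Phi_k=D(\rho\|p_k)$, so that $\Phi_0=d\ln(\Lambda/\eta)$.

The sender $i$ has $a(\bar p_k)=f_i(x_k)>0$. Hence

$$\mathbb E_{p_k}[a]_+\ge\max\{f_i(x_k),\tfrac12\mathbb E_{p_k}|a|\}.$$

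For $\ell=\eta[a]_+/\mathbb E_{p_k}[a]_+$, it follows that $\ell\le\eta f_i/f_i(x_k)$. By Lemma 1, it also follows that $\ln\mathbb E_{p_k}e^{-\ell}\le-\eta+2b\eta^2$. Averaging (1) over the sender gives

$$\mathbb E[\Phi_{k+1}-\Phi_k\mid\mathcal F_k]\le-\eta\Big(1-\frac{F^\star}{F(x_k)}\Big)+(2b+1)\eta^2.$$

Sum over $k$, use $\Phi_n\ge0$, and divide by $\eta n$. ∎

## Appendix E: Proof of Theorem 2

The following lemma limits what can be learned from timing and silence.

*Lemma 5:* Suppose that each node holds either a fixed function or one of two functions selected by a bit. For fixed $\omega$, the transcript can be computed by adaptively querying bits, each at most once. For every query, at least one of the two answers makes the queried node the next sender.

*Proof:* Given the transcript so far, define a number $T_i$ for each node. If its function is known, $T_i$ is its planned time. Otherwise, $T_i$ is the smaller of its two possible planned times. Choose $i$ to minimize $(T_i,i)$ lexicographically.

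If $T_i=\infty$, the run has ended. If the function of $i$ is known, then $i$ is the next sender, because every other node $j$ has planned time at least $T_j$. Otherwise, query its bit and repeat the selection. For at least one answer, $T_i$ is unchanged, and $i$ is then the next sender. ∎

*Step 1: The instances.* Set

$$m=\min\Big\{\Big\lfloor\frac1{80\epsilon^2}\Big\rfloor,\max\Big\{320,\Big\lfloor\frac{N-1}d\Big\rfloor\Big\}\Big\},\qquad d'=\min\Big\{d,\Big\lfloor\frac{N-1}m\Big\rfloor\Big\}.$$

Then

$$\tfrac12\min\{N-1,d/(80\epsilon^2)\}\le md'\le N-1,$$

and $\nu=\sqrt{80/m}$ satisfies $80\epsilon\le\nu\le1/2$.

Node 1 holds the constant $md'$. Form $d'$ groups of $m$ other nodes. Node $i$ in group $j$ holds $|x_j-z_i|$, where $x_j$ now denotes coordinate $j$ and $z_i\in\{-1,1\}$. Any remaining nodes hold zero.

Let $S_j$ be the sum of the bits in group $j$. Then

$$F^\star=2md'-\sum_j|S_j|\in[md',2md'],\qquad\max_KF\le4md',$$

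so the instance lies in $\mathcal P(5)$. Clipping the coordinates of $x$ to $[-1,1]$ does not increase $F$. On $[-1,1]$, group $j$ contributes $m-S_jx_j$. Hence, for every $x$,

$$F(x)-F^\star\ge\sum_j|S_j|\,\mathbf 1\{S_jx_j\le0\}.\tag{16}$$

*Step 2: Accuracy reveals hidden signs.* Draw $s$ uniformly from $\{-1,1\}^{d'}$. Given $s$, draw the bits independently, with mean $s_j\nu$ in group $j$. Let $\hat x$ be the output of node 1, and let $E$ be the number of indices $j$ with $s_j\hat x_j\le0$.

Chebyshev's inequality gives

$$\Pr(s_jS_j<\nu m/2)\le\frac4{\nu^2m}=\frac1{20}.$$

When the algorithm succeeds, (16) shows that at most $4\epsilon d'/\nu\le d'/20$ indices satisfy both $s_j\hat x_j\le0$ and $s_jS_j\ge\nu m/2$. Therefore

$$\mathbb EE\le d'\big(\tfrac1{10}+\tfrac1{20}+\tfrac1{20}\big)=d'/5.\tag{17}$$

*Step 3: Revealing the signs requires broadcasts.* We may assume that the cost is finite. Apply Lemma 5. Let $Q_j$ be the number of queries in group $j$, and let $Q=\sum_jQ_j$.

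Let $P_s$ be the joint law of $\omega$ and the answers, given $s$. These data determine $\hat x$. If $s^j$ is $s$ with sign $j$ reversed, the chain rule for relative entropy gives

$$D(P_s\|P_{s^j})=\mathbb E_s[Q_j]\,\nu\ln\frac{1+\nu}{1-\nu}\le3\nu^2\,\mathbb E_sQ_j.$$

The error probabilities for coordinate $j$ under $s$ and $s^j$ sum to at least one minus the total variation distance between these laws. Pinsker's and Jensen's inequalities then imply

$$\mathbb EE\ge\frac{d'}2\left(1-\sqrt{\frac{3\nu^2\,\mathbb EQ}{2d'}}\right).$$

If $\mathbb EQ\le d'/(6\nu^2)$, the right side is at least $d'/4$, contradicting (17).

Given $s$ and the past, either answer to a query has probability at least $1/4$. By Lemma 5, each query thus produces a broadcast with conditional probability at least $1/4$. The expected number of broadcasts is at least

$$\frac{\mathbb EQ}4\ge\frac{d'}{24\nu^2}=\frac{md'}{1920}.\qquad∎$$

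## Appendix F: Proof of Theorem 3

Let $B$ denote the cost of the algorithm.

*Part 1:* Use the instances of Appendix E with $d'=1$ and $m=N-1$. Answer every query of Lemma 5 so that it causes a broadcast. The number $Q$ of queries is then at most $B$. We may assume that $Q<m/2$.

Setting all unqueried bits to $1$, or all to $-1$, gives the same output $\hat x$ at node 1. For one of these choices, $S_1\hat x_1\le0$ and $|S_1|\ge m-2Q$. Accuracy $1/2$ and (16) force $|S_1|\le(2m-|S_1|)/2$. Thus $|S_1|\le2m/3$, and $Q\ge m/6$.

*Part 2:* In the null instance, node 1 holds the constant 1 and all other nodes hold zero. Let $\mathcal S(\omega)$ be its set of senders, so that $\mathbb E|\mathcal S|\le B$.

Now give a uniformly random node $I\ne1$ the function $|x_1-z|$, where $z$ is a uniform sign. No point has accuracy $1/2$ for both signs. If $I\notin\mathcal S$, the polled run coincides with the null run, so the output of node 1 does not depend on $z$. Hence

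$$\frac1{10}\ge\frac12\Big(1-\frac B{N-1}\Big),$$

which is the claimed bound.

*Part 3:* Let $m=N-2\ge4$. Take equally spaced unit vectors $v_3,\dots,v_N$ in the plane of the first two coordinates. Put $r=\cos(2\pi/m)$ and

$$t_i(x)=\frac{v_i^Tx-r}{1-r}.$$

Draw $I\in\{3,\dots,N\}$ and bits $z_i\in\{0,1\}$ uniformly and independently. Define

$$f_1=1,\qquad f_2=[1-t_I]_+,\qquad f_i=2z_i[t_i]_+\quad(i\ge3).$$

At both $v_I$ and $rv_I$, all $t_i$ with $i\ne I$ are nonpositive, while $t_I$ equals 1 and 0, respectively.

If $z_I=0$, then $F^\star=1$, and accuracy $1/4$ requires $t_I\ge3/4$. If $z_I=1$, then $F^\star=2$ and $F\ge2+|t_I|$, so accuracy $1/4$ requires $t_I\le1/2$. Since $1-r\ge8/m^2$, we have $|t_i|\le m^2/2$ on $K$, and $\Lambda\le2+m^2/2+m^3<N^3$.

Let $\mathcal S(\omega)$ be the set of nodes $i\ge3$ that broadcast for at least one value of $z_i$. Averaging over the bits gives $\mathbb E|\mathcal S|\le2B$. This set is independent of $I$. If $I\notin\mathcal S$, the transcript does not depend on $z_I$. Therefore

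$$\frac1{10}\ge\frac12\Big(1-\frac{2B}m\Big),$$

and $B\ge2m/5$.

*Smooth instances:* Each proof uses only finitely many Lipschitz functions. Replace each such $f$ by

$$f^\sigma(x)=\mathbb Ef(x+\sigma^2G)+\sigma\|x\|^2,$$

where $G$ is a standard Gaussian vector. This function is smooth and strongly convex with a Lipschitz gradient, and

$$f\le f^\sigma\le f+\sigma\|x\|^2+O(\sigma^2).$$

As $\sigma\to0$, the minimizer of $F^\sigma=\sum_if_i^\sigma$ converges to the least-norm minimizer of $F$, which lies in $[-1,1]^d$. The range bounds above are strict, so the smoothed instances belong to the same classes for small $\sigma$.

For small $\sigma$, accuracy $\epsilon/2$ for $F^\sigma$ also implies accuracy $\epsilon$ for $F$. Since the replacement is local, it preserves the three algorithm classes. The lower bounds therefore carry over. ∎

## Appendix G: Proof of Theorem 4

Each of the $2n$ events costs one broadcast by its sender and at most $3\gamma(\mathcal G)-2$ by the relays. This proves the upper bound.

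For the lower bound, let node 1 hold $1+|x_1-z|$ with $z\in\{-1,1\}$, and let all other nodes hold zero. Run the algorithm on both instances with the same seed. With probability at least $4/5$, both runs succeed.

On this event, every node other than node 1 must give different outputs in the two runs, so it hears a broadcast in at least one of them. Node 1 must also broadcast in at least one run, since otherwise the transcripts coincide. The senders of the two runs therefore form a dominating set. The two expected broadcast counts sum to at least $4\gamma(\mathcal G)/5$, so one of them is at least $2\gamma(\mathcal G)/5$. ∎
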